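# Off-Policy Expected Sarsa(λ) Can Diverge on a Parameter Region of Any Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy learning with linear function approximation can diverge, and two familiar remedies are a larger trace parameter $\lambda$ and a smaller discount $\gamma$. Both work in the unstable example that Yang et al. (2019) give for Expected Sarsa($\lambda$) with control variate. In this paper, we determine how far that example can be pushed. If the importance ratios are at most $\bar\rho$, divergence requires $\gamma^2\bar\rho>1$ and $\lambda<1$. We prove that every compact subset of this range is, to any accuracy, the unstable region of a finite problem. For fixed $\gamma$, we classify the unstable sets of $\lambda$ exactly, and we show that $n$ state-action pairs and $p$ features allow $\Theta(np)$ separate unstable intervals. Furthermore, we find a sharp substitute for monotonicity in $\lambda$. It holds up to the threshold where the variance of the return can become infinite, and beyond that threshold the expected update is essentially arbitrary.

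## 1 Introduction

Off-policy learning evaluates one policy with data from another, and it has two well-known difficulties: **(I)** importance sampling inflates the variance of the return, and **(II)** bootstrapping with function approximation can diverge (Sutton and Barto 2018). Yang et al. (2019) study both for Expected Sarsa($\lambda$) with control variate, written $\mathtt{ES}(\lambda)$-$\mathtt{CV}$. For (II), they show that the semi-gradient update diverges on a two-state example when
$$\gamma>\frac{5}{6-\lambda},$$
which motivates their gradient algorithm $\mathtt{GES}(\lambda)$.

This region has a reassuring shape. Once the algorithm is stable, it stays stable if $\lambda$ is raised or $\gamma$ is lowered. The tabular contraction factor $\gamma(1-\lambda)/(1-\gamma\lambda)$ in the same paper improves in the same two directions. If this pattern were general, one successful run would certify a whole range of parameters.

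In this paper, we ask which unstable regions are possible. Our examples keep the two actions and the form of the policies in the two-state example, but use longer paths. We prove that this family already produces every possible dependence on $(\gamma,\lambda)$, up to approximation.

### Contributions

- We characterize the moment sequences that determine the expected update under a given ratio bound (Theorem 1).
- We prove that the unstable region in the $(\gamma,\lambda)$-plane can have any shape within $\{\gamma^2\bar\rho>1,\lambda<1\}$ (Theorem 2). The result extends to Tree Backup and Retrace.
- For fixed $\gamma$, we classify the unstable sets exactly, and show that the solution of $\mathtt{GES}(\lambda)$ can follow an arbitrary polynomial curve (Theorem 3).
- We give the exact amount by which $\lambda$ can safely be raised from a known stability margin (Theorem 4), and matching bounds on the number of unstable intervals (Theorem 5).

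## 2 Preliminary and Notations

**Instances.** Fix $\bar\rho>1$ and put $r=\bar\rho^{-1/2}$. An *instance* consists of a finite MDP with bounded rewards, a target policy $\pi$, a behavior policy $\mu$ with $\pi\le\bar\rho\mu$, and a feature matrix $\Phi$ with $p$ independent columns. The discount is not part of the instance. The behavior chain on state-action pairs is irreducible, with stationary distribution $\xi$. Let $\Xi=\operatorname{diag}(\xi)$, and let $P$ be the transition matrix on pairs under $\pi$.

**Expected Sarsa(λ).** Let $\rho_{1:l}=\prod_{i=1}^l\pi(A_i|S_i)/\mu(A_i|S_i)$ and $\phi_l=\phi(S_l,A_l)$. The semi-gradient $\mathtt{ES}(\lambda)$-$\mathtt{CV}$ update is
$$
\theta_{t+1}=\theta_t+\alpha_t\phi_0\sum_{l\ge0}(\gamma\lambda)^l\rho_{1:l}\Big(R_{l+1}+\gamma\theta_t^\top\mathbb E_\pi[\phi(S_{l+1},\cdot)]-\theta_t^\top\phi_l\Big).\tag{1}
$$
If $(S_0,A_0)\sim\xi$, its expected direction is $A\theta_t+b$, where
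$$
A=\Phi^\top\Xi(I-\gamma\lambda P)^{-1}(\gamma P-I)\Phi,\qquad b=\Phi^\top\Xi(I-\gamma\lambda P)^{-1}R,
$$
and $R$ is the mean reward vector (Yang et al. 2019, Appendix H). We call $A=A(\gamma,\lambda)$ the *key matrix*. Adding or removing a zero-mean control variate does not change it. When $A$ is invertible, the saddle-point problem of $\mathtt{GES}(\lambda)$ has primal solution $\theta^*=-A^{-1}b$.

**Moments.** Define the *moments* $C_k=\Phi^\top\Xi P^k\Phi$, and let $M=C_0$. With $z=\gamma\lambda$ and $u=\gamma-z$,
$$
A=-M+uF(z),\qquad F(z)=\sum_{k\ge1}C_kz^{k-1}.\tag{2}
$$

**Stability.** An instance is *stable* at $(\gamma,\lambda)$ if all eigenvalues of $A$ have negative real part, as in Yang et al. (2021). It is *unstable* if some eigenvalue has positive real part. These notions also govern the sampled algorithm.

**Proposition 1.** *Run (1) for $t\ge1$ with $\alpha_t=\alpha/t$, $\alpha>0$, using a fresh trajectory started from $\xi$ at each step. In the stable case, $\theta_t\to\theta^*$ almost surely. In the unstable case, for almost every $(\alpha,\theta_1)$ the iterates are almost surely unbounded.*

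Let $\Sigma=(0,1)\times[0,1]$ be the set of all parameters $(\gamma,\lambda)$, and let
$$\Omega=\{(\gamma,\lambda)\in\Sigma:\ \gamma^2\bar\rho>1,\ \lambda<1\}.$$

**Proposition 2.** *Every instance is stable on $\Sigma\setminus\Omega$.*

Both propositions follow from standard arguments, which we give in Appendix A.

## 3 Realizing a Prescribed Key Matrix

### Restart MDPs

Take a finite state set with a sink $\circ$ and a successor map $\sigma$, such that $\sigma(\circ)=\circ$ and every state eventually reaches $\circ$. Action $\mathtt{right}$ moves from $s$ to $\sigma(s)$. Action $\mathtt{left}$ restarts from a distribution $\nu$. The policies are
$$\pi(\mathtt{right}|\cdot)=1,\qquad \mu(\mathtt{right}|\cdot)=1/\bar\rho.$$
With two states and $\bar\rho=2$, these are the dynamics of the example in Yang et al. (2019). We set the features to zero at the sink and on $\mathtt{left}$, and write $\phi(s)$ for $\phi(s,\mathtt{right})$.

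**Lemma 1.** *Let positive weights $x(s)$, $s\ne\circ$, satisfy $x(s)\ge\bar\rho^{-1}\sum_{\sigma(s')=s}x(s')$. For a suitable $\nu$, and after multiplying all features by one constant, the moments are*
$$C_k=\sum_{s\neq\circ} x(s)\,\phi(s)\,\phi(\sigma^ks)^\top.$$

**Theorem 1 (Realization).** *The moments of every instance satisfy*
$$
W(t):=C_0+\sum_{k\ge1}r^k\big(C_ke^{ikt}+C_k^\top e^{-ikt}\big)\succeq0\quad\text{for all real }t.\tag{3}
$$
*Conversely, every finitely supported sequence of real $p\times p$ matrices that satisfies (3) and $C_0\succ0$ is the moment sequence of an instance on a restart MDP.*

*Proof.* See Appendix B, which also proves Lemma 1.

### An Unstable Window

For fixed $\gamma$, a *window* is a connected component of the set of unstable $\lambda$. Take $\bar\rho=2$ and the path $0\to1\to\dots\to14\to\circ$, with $x(j)=2^{-j}$. Let $\phi(0)=1$, $\phi(14)=128$, and let the feature vanish elsewhere. Lemma 1 and (2) give
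$$A/M=-1+64\gamma^{14}(1-\lambda)\lambda^{13}.$$
At $\gamma=0.99$ the values are as follows.

| $\lambda$ | 0 | 0.8 | 0.9 | 0.95 | 0.99 | 1 |
|---|---|---|---|---|---|---|
| $A/M$ | −1 | −0.39 | **+0.41** | **+0.43** | −0.51 | −1 |

The one-step and Monte Carlo updates are equally stable, while the common choices $\lambda=0.9$ and $\lambda=0.95$ diverge.

## 4 Shape of the Unstable Region

### Varying Both Parameters

**Theorem 2 (Any Shape).** *Let $K\subset\Omega$ be compact, and let $U\supset K$ be open in $\Sigma$. There is an instance on a restart MDP that is unstable at every point of $K$ and stable at every point of $\Sigma\setminus U$.*

*Proof.* See Appendix C.

Thus the unstable region may have any number of islands and holes, and lowering $\gamma$ may cause divergence. This holds however close $\bar\rho$ is to 1. By Proposition 2, $\Omega$ cannot be enlarged.

The effect does not depend on unbounded traces.

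**Corollary 1.** *Theorem 2 holds for semi-gradient Tree Backup($\lambda$) and Retrace($\lambda$), for every compact $K\subset(r,1)\times[0,1]$.*

*Proof.* These methods replace each factor $\lambda\rho_i$ in (1) by $\lambda\pi(A_i|S_i)$ and by $\lambda\min(1,\rho_i)$, respectively. On a restart MDP both equal $(\lambda/\bar\rho)\rho_i$. Rescale $K$ and $U$ by $\lambda\mapsto\lambda/\bar\rho$, add $\{\lambda>1/\bar\rho\}$ to the rescaled $U$, and apply Theorem 2. ∎

**Remark 1.** If $M$ is a multiple of $I$, then (2) shows that stability is monotone in $\gamma$ along each curve $\gamma\lambda=\text{const}$. So Theorem 2 needs several features that are not orthonormal.

### Fixed Discount

In the rest of the main text, fix $\gamma$ such that
$$g:=\gamma\sqrt{\bar\rho}>1.$$

**Theorem 3 (Exact Classification).** *For every real $p\times p$ matrix polynomial $w$ with $w(1)=I$, there is an instance with $M=I$ and $A(\gamma,\lambda)=-h(\lambda)w(\lambda)$, where $h$ is a scalar polynomial that is positive on $[0,1]$. Moreover:*

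**(I)** *A set $D\subset[0,1]$ is the set of unstable $\lambda$ of some instance if and only if it is a finite union of relatively open intervals and $1\notin\overline D$. One feature suffices, with stability everywhere outside $\overline D$.*

**(II)** *For $k$-step returns, whose key matrix is $\gamma^kC_k-M$, the possible sets of unstable horizons $k$ are exactly the finite sets. One feature suffices.*

**(III)** *Let $\vartheta$ be any real polynomial with $\vartheta(1)=0$, and let $\varepsilon>0$. There is a one-feature instance with $\min_\theta\|\Phi\theta-q^\pi\|_\Xi=\varepsilon$ on which the solution of $\mathtt{GES}(\lambda)$ satisfies, for all $\lambda\in[0,1]$,*
$$\theta^*=\vartheta(\lambda),\qquad\|\Phi\theta^*-q^\pi\|_\Xi^2=\vartheta(\lambda)^2+\varepsilon^2.$$

*Proof.* See Appendix D.

**Remark 2.** By (III), the gradient algorithm remains sensitive to $\lambda$. Its solution can be the best approximation at every point of a given finite grid, and arbitrarily bad between any two neighboring points.

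## 5 Limits of the Construction

### What Remains of Monotonicity

Define the *margin* and the *corrected margin* by
$$
m(\lambda)=\min_{\theta\ne0}\frac{-\theta^\top A(\gamma,\lambda)\theta}{\theta^\top M\theta},\qquad
J(\lambda)=\frac{(1-g^2\lambda^2)\,m(\lambda)+(g^2-1)\lambda}{1-\lambda}.
$$
A positive margin implies stability. With one feature, a negative margin implies instability.

**Theorem 4 (Sharp Safe Range).**

**(I)** *For every instance, $J$ is nondecreasing on $[0,1/g)$.*

**(II)** *Suppose $\lambda_0<1/g$ and $m(\lambda_0)>0$, and put*
$$\lambda_+=\frac{J(\lambda_0)}{J(\lambda_0)+g^2-1}.$$
*Then $\lambda_0<\lambda_+<1/g$, and the instance is stable on $[\lambda_0,\lambda_+)$. For every $\lambda_1\in(\lambda_+,1/g)$, some one-feature instance has a larger margin at $\lambda_0$ and is unstable at $\lambda_1$.*

**(III)** *Take any instance and any continuous $E:[0,1]\to\mathbb R^{p\times p}$ that vanishes on $[0,1/g]\cup\{1\}$. Then $A(\gamma,\cdot)+E$ is a uniform limit of key matrices of instances.*

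*Proof.* See Appendix E.

For example, a margin $m_0>0$ at $\lambda=0$ guarantees stability for
$$\lambda<\frac{m_0}{m_0+\gamma^2\bar\rho-1},$$
and this bound cannot be raised.

**Remark 3.** The point $\lambda=1/g$ connects difficulties (I) and (II) of the introduction. The weights in (1) satisfy $\mathbb E[((\gamma\lambda)^l\rho_{1:l})^2]\le(g\lambda)^{2l}$, with equality on restart MDPs. So the return has finite variance when $\lambda<1/g$, while independent reward noise can make it infinite when $\lambda\ge1/g$. Below this threshold, a margin at one $\lambda$ constrains larger ones. Above it, by (III), arbitrarily large positive and negative margins can alternate arbitrarily fast.

### Number of Windows

**Theorem 5 (Window Count).** *An instance with $n$ state-action pairs and $p$ features has at most $2np$ windows. Conversely, there is $c>0$, depending only on $g$, such that whenever $n\ge p/c$, some instance with at most $n$ pairs and $p$ features has at least $c\,np$ windows.*

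*Proof.* See Appendix F.

In particular, the number of windows can be quadratic in the size of the MDP.

**Remark 4.** Our examples contain rarely visited states, and for one feature this is unavoidable. Having $k$ windows forces $\min\xi\le9\gamma^k/(1-\sqrt\gamma)^2$; see Appendix F.

### Related Works and Comparison

Baird (1995) and Tsitsiklis and Van Roy (1997) give the classical divergent examples. Touati et al. (2018) adapt the latter to Tree Backup and Retrace, and Yang et al. (2019; 2021) use the same MDP for Expected Sarsa($\lambda$).

The closest result we know is due to Lim and Lee (2025, Appendix E), whose example is stable with one-step returns and unstable with two-step returns. So the failure of monotonicity in the horizon is known. Theorem 3(II) replaces that example by a classification.

| Reference | Method | Unstable parameters |
|---|---|---|
| Touati et al. (2018) | Tree Backup, Retrace | $\gamma>5/(6-\lambda/2)$ |
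| Yang et al. (2019; 2021) | $\mathtt{ES}(\lambda)$-$\mathtt{CV}$ | $\gamma>5/(6-\lambda)$ |
| Lim and Lee (2025) | $k$-step TD | $k=2$ but not $k=1$ |
| Theorem 2, Corollary 1 | all three trace methods | any compact subset of $\Omega$, to any accuracy |
| Theorem 3 | $\mathtt{ES}(\lambda)$-$\mathtt{CV}$, $k$-step TD | exact classification at fixed $\gamma$ |

Kolter (2011) shows that the off-policy TD(0) solution can be arbitrarily bad. Theorem 3(III) prescribes the whole curve in $\lambda$. Antrobius and Zhang (2026) observe that the stable set of a scalar parameter in differential TD is a finite union of intervals. Liu, Chen and Zhang (2025) prove almost sure convergence in a much more general setting than Proposition 1.

Our tools are classical. Condition (3) is the positive definiteness of the moments of a contraction (Sz.-Nagy and Foias 1970), and its converse uses the matrix Fejér–Riesz theorem (Rosenblum 1968). Theorem 4(I) rests on an operator form of the Schwarz–Pick lemma. We also use the diagonal scaling of Fisher and Fuller (1958), the Kronecker-sum test of Saydy, Tits and Abed (1990), and the cutoff polynomial of Brosowski and Deutsch (1981).

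## 6 Conclusion

The unstable example for $\mathtt{ES}(\lambda)$-$\mathtt{CV}$ can be extended to a region of any shape inside $\{\gamma^2\bar\rho>1,\lambda<1\}$, and to no point outside. Stability at one parameter value therefore certifies no other value in this range. A quantitative margin does give a certificate, whose exact reach in the direction of larger $\lambda$ is $\lambda_+$. These are worst-case results, and they do not say how often multiple windows occur with the features used in practice.

## References

- Antrobius, D., and Zhang, S. 2026. On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874.
- Baird, L. 1995. Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- Brosowski, B., and Deutsch, F. 1981. An elementary proof of the Stone–Weierstrass theorem. *Proc. AMS* 81.
- Fisher, M. E., and Fuller, A. T. 1958. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54.
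- Kolter, J. Z. 2011. The fixed points of off-policy TD. *NeurIPS*.
- Lim, H.-D., and Lee, D. 2025. Analysis of multi-step off-policy methods with linear function approximation. arXiv:2502.08941.
- Liu, S. D.; Chen, S.; and Zhang, S. 2025. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *JMLR* 26.
- Rosenblum, M. 1968. Vectorial Toeplitz operators and the Fejér–Riesz theorem. *J. Math. Anal. Appl.* 23.
- Saydy, L.; Tits, A. L.; and Abed, E. H. 1990. Guardian maps and the generalized stability of parametrized families of matrices and polynomials. *Math. Control Signals Systems* 3.
- Sutton, R. S., and Barto, A. G. 2018. *Reinforcement Learning: An Introduction*, 2nd ed.
- Sz.-Nagy, B., and Foias, C. 1970. *Harmonic Analysis of Operators on Hilbert Space*.
- Touati, A.; Bacon, P.-L.; Precup, D.; and Vincent, P. 2018. Convergent Tree Backup and Retrace with function approximation. *ICML*.
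- Tsitsiklis, J. N., and Van Roy, B. 1997. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control* 42.
- Yang, L.; Zhang, Y.; Wen, J.; Zheng, Q.; Li, P.; and Pan, G. 2019. Expected Sarsa(λ) with control variate for variance reduction. arXiv:1906.11058.
- Yang, L.; Zheng, G.; Zhang, Y.; Zheng, Q.; Li, P.; and Pan, G. 2021. On convergence of gradient Expected Sarsa(λ). *AAAI*.

## Appendix A: Proofs of Propositions 1 and 2

Throughout the appendices, functions on state-action pairs carry the inner product of $L^2(\xi)$. Matrix norms are operator norms.

**Proof of Proposition 1.** The update is $\theta_{t+1}=\theta_t+\alpha_t(\hat A_t\theta_t+\hat b_t)$, where the pairs $(\hat A_t,\hat b_t)$ are i.i.d. with mean $(A,b)$. They are integrable because $\mathbb E\rho_{1:l}=1$. Fix a sample path on which the averages of $\hat A_t$, $\hat b_t$, $\|\hat A_t\|$ and $\|\hat b_t\|$ converge to their means.

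For small $\delta>0$, put $t_j=\lceil e^{j\delta/\alpha}\rceil$. For each of these four sequences $X_t$, summation by parts gives
$$\sum_{t_j\le t<t_{j+1}}\alpha_tX_t\to\delta\,\mathbb EX_1.$$
Expanding the product of the updates in one block gives
$$\theta_{t_{j+1}}=(I+\delta A+E_j)\theta_{t_j}+\delta b+e_j,\qquad\limsup_j\,(\|E_j\|+\|e_j\|)=O(\delta^2).$$

In the stable case, a Lyapunov norm gives $\|I+\delta A\|\le1-c\delta$ for some $c>0$ and all small $\delta$. Hence $\limsup_j\|\theta_{t_j}-\theta^*\|=O(\delta)$. The movement within a block is then also $O(\delta)$. Letting $\delta\to0$ proves convergence.

In the unstable case, write $y=y_++y_-$ along the invariant subspaces of $A$ for eigenvalues with positive and nonpositive real parts. For suitable norms, some $c>0$ and all small $\delta$,
$$\|(I+\delta A)y_+\|\ge(1+3c\delta)\|y_+\|,\qquad\|(I+\delta A)y_-\|\le(1+c\delta)\|y_-\|.$$
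For small $\delta$ and large $j$, the matrix $I+\delta A+E_j$ therefore preserves the cone $\|y_-\|\le\|y_+\|$. On this cone it multiplies $\|y_+\|$ by at least $1+2c\delta$.

For all but countably many $\alpha$, every matrix $I+\alpha_t\hat A_t$ is invertible. Their products from time 1 are then unbounded on some vector. So the initial points with bounded orbit lie in a proper affine subspace. Fubini's theorem finishes the proof. ∎

**Proof of Proposition 2.** Jensen's inequality, the bound $\pi\le\bar\rho\mu$ and stationarity give
$$\|Py\|^2\le\xi^\top P|y|^2\le\bar\rho\,\|y\|^2.\tag{4}$$
For $\theta\neq0$, let $y=(I-\gamma\lambda P)^{-1}\Phi\theta$ and $v=\gamma Py$. Then $y\ne v$, since $I-\gamma P$ is invertible, and
$$-\theta^\top A\theta=\langle y-\lambda v,\,y-v\rangle=\tfrac{1+\lambda}2\|y-v\|^2+\tfrac{1-\lambda}2\big(\|y\|^2-\|v\|^2\big).$$
This is positive if $\lambda=1$. By (4), it is also positive if $\gamma^2\bar\rho\le1$. ∎

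## Appendix B: Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $\nu(\circ)=0$, and for $s\ne\circ$ let $\nu(s)$ be proportional to $x(s)-\bar\rho^{-1}\sum_{\sigma(s')=s}x(s')$. It is positive at states without predecessors, so the behavior chain is irreducible. The stationary state distribution $d_\mu$ satisfies
$$d_\mu(s)=(1-\bar\rho^{-1})\nu(s)+\bar\rho^{-1}\sum_{\sigma(s')=s}d_\mu(s'),\qquad s\neq\circ.$$
This system is triangular, and a multiple of $x$ solves it. Thus $\xi(s,\mathtt{right})=\beta x(s)$ for a constant $\beta>0$. Under $\pi$, the pair $(s,\mathtt{right})$ moves to $(\sigma s,\mathtt{right})$. Dividing the features by $\sqrt\beta$ gives the formula. ∎

**Proof of Theorem 1.** Moments are bounded because $P$ is stochastic, so the series (3) converges. For complex $\theta$, put $f=\Phi\theta$ and $y=(I-re^{it}P)^{-1}f$. By (4),
$$\bar\theta^\top W(t)\theta=2\operatorname{Re}\langle f,y\rangle-\|f\|^2=\|y\|^2-r^2\|Py\|^2\ge0.$$

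For the converse we use the matrix Fejér–Riesz theorem (Rosenblum 1968): if $\sum_{|k|\le d}W_ke^{ikt}$ is a positive semidefinite $p\times p$ matrix for all $t$, then there are complex $p\times p$ matrices $B_0,\dots,B_d$ with $W_k=\sum_{j=0}^{d-k}B_j^*B_{j+k}$ for $0\le k\le d$.

Here $W_k=r^kC_k$ is real. Let $b_{1,j},\dots,b_{2p,j}\in\mathbb R^p$ be the rows of $\operatorname{Re}B_j$ and $\operatorname{Im}B_j$. Taking real parts gives
$$r^kC_k=\sum_{l=1}^{2p}\sum_{j=0}^{d-k}b_{l,j}\,b_{l,j+k}^\top.$$
Use $2p$ paths $(l,0)\to\dots\to(l,d)\to\circ$, with $x(l,j)=r^{2j}$ and $\phi(l,j)=r^{-j}b_{l,j}$. By Lemma 1, the moments are $C_k$ for $k\le d$ and zero afterwards. The features are independent because $C_0\succ0$. ∎

## Appendix C: Proof of Theorem 2

For a scalar or matrix polynomial $a(y)=\sum_ja_jy^j$, write $|a|_x=\sum_j\|a_j\|x^j$. This norm is submultiplicative.

**Lemma 2.** *Let $0<x_1<x_2<1$ and $\varepsilon>0$. There is a real polynomial $\chi$ with $0\le\chi\le1$ on $[0,1]$, $\chi\ge1-\varepsilon$ on $[x_2,1]$, and $|\chi|_{x_1}\le\varepsilon$.*

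*Proof.* Pick $x\in(x_1,x_2)$, and let $\chi(y)=1-(1-y^N)^L$ with $L=\lceil x^{-N}\rceil$. Then $|\chi|_{x_1}\le\exp(Lx_1^N)-1$, and $1-\chi\le\exp(-Lx_2^N)$ on $[x_2,1]$. Both bounds tend to zero as $N\to\infty$. ∎

**Proof of Theorem 2.** We build a key matrix whose determinant has a prescribed sign, and then rescale one feature so that this sign decides stability. If $K$ is empty, take $C_0=1$ and all other moments zero. Otherwise choose $r_1$ with $r<r_1<\min_K\gamma$, and put
$$\kappa=r/r_1,\qquad\delta=(1-\kappa)^2/4.$$

*Step 1: a separating polynomial.* The coordinates $(z,\gamma)$ identify $\Sigma$ with a relatively open subset of the compact triangle $\mathcal T=\{0\le z\le\gamma\le1\}$. On $K$ we have $u=\gamma-z>0$.

Take a continuous function on $\mathcal T$ that equals $2/\min_Ku^2$ on $K$ and zero outside $U$. Approximate it within $1/2$ by a polynomial $f^\circ(z,\gamma)$. Let $f=\chi(\gamma)f^\circ$, where $\chi$ comes from Lemma 2 with $x_1=r_1$, $x_2=\min_K\gamma$ and small $\varepsilon$. Writing $f=\sum_{j=0}^{d-1}f_j(z)\gamma^j$, we obtain
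$$
u^2f>1\text{ on }K,\qquad u^2f<1\text{ on }\mathcal T\setminus U,\qquad\sum_jr_1^j|f_j|_r\le\delta^2.\tag{5}
$$

*Step 2: the instance.* Let $e_0,\dots,e_{d-1}$ be the standard basis of $\mathbb R^d$. Define $Te_j=e_{j+1}/r_1$ for $j<d-1$, and $Te_{d-1}=0$. Then $L(z)=(I-zT)^{-1}$ is a matrix polynomial. Let $v(z)=\sum_jr_1^jf_j(z)e_j$, so that
$$v(z)^\top(I-\gamma T)^{-1}e_0=f(z,\gamma).$$
Set $M=I$ and
$$F(z)=\begin{pmatrix}0&\delta^{-1}v(z)^\top\\ \delta L(z)e_0&TL(z)\end{pmatrix}.$$

We check (3). For $\omega=re^{it}$ we have $W=I+\omega F(\omega)+(\omega F(\omega))^*$. Its upper left entry is 1. Since $\|\omega T\|\le\kappa$, its lower right block satisfies
$$L+L^*-I=L^*(I-r^2T^\top T)L\succeq\frac{1-\kappa^2}{(1+\kappa)^2}I\succeq\frac{1-\kappa}2I,$$
where $L=L(\omega)$. By (5), its off-diagonal block has norm at most $\delta+\delta/(1-\kappa)\le(1-\kappa)/2$. Hence $W\succeq0$, and Theorem 1 gives an instance with key matrix $-H$, where $H=I-uF(z)$.

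*Step 3: the determinant.* The lower right block of $H$ is
$$H_2=I-uTL(z)=(I-\gamma T)L(z).$$
It is triangular with unit diagonal. Since $L(z)$ commutes with $T$, the Schur complement formula gives
$$\det H=1-u^2v^\top H_2^{-1}L(z)e_0=1-u^2f(z,\gamma).$$

*Step 4: rescaling.* Multiply the first feature by $\tau>0$. The key matrix becomes $-H_\tau$, where $H_\tau=\operatorname{diag}(\tau,I)\,H\operatorname{diag}(\tau,I)$. As $\tau\to0$, we have $H_\tau\to\operatorname{diag}(0,H_2)$ uniformly on $\mathcal T$. So the coefficients of its characteristic polynomial converge uniformly to those of $y(y-1)^d$.

For one small $\tau$ and all points of $\mathcal T$, the matrix $H_\tau$ therefore has $d$ eigenvalues in $|y-1|<1/2$ and one in $|y|<1/2$. By conjugate symmetry, the first $d$ have a positive product and the last is real. The last one thus has the sign of $\det H_\tau=\tau^2(1-u^2f)$. By (5), the instance is unstable on $K$ and stable outside $U$. ∎

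## Appendix D: Proof of Theorem 3

Consider finitely supported moments with $C_0=I$ and $\gamma^kC_k=I+E_k$ for $k\ge1$. Since $r/\gamma=1/g$, the identity terms contribute to $W$ the Poisson kernel
$$1+2\sum_{k\ge1}g^{-k}\cos kt\ \ge\ \frac{g-1}{g+1}.$$
So Theorem 1 applies whenever
$$2\sum_{k\ge1}g^{-k}\|E_k\|\le\frac{g-1}{g+1}.\tag{6}$$

Let $h(\lambda)=(g^{-N}+\lambda^N)/(g^{-N}+1)$, and write $a=-hw=\sum_ja_j\lambda^j$. Put $E_k=\sum_{j<k}a_j$. Since $a(1)=-I$, the moments vanish for $k>\deg a$. The left side of (6) is at most
$$\frac{2|a|_{1/g}}{g-1}\le\frac{4g^{-N}|w|_{1/g}}{g-1},$$
so (6) holds for large $N$. By (2), for $\lambda<1$,
$$A=-I+(1-\lambda)\sum_{k\ge1}\lambda^{k-1}(I+E_k)=a(\lambda).$$
Both sides equal $-I$ at $\lambda=1$. This proves the first claim.

**(I)** Eigenvalues are continuous in $\lambda$, and $A(\gamma,1)=-M$. So the unstable set is relatively open and its closure omits 1. It has finitely many components by the upper bound in Theorem 5, whose proof does not use Theorem 3.

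Conversely, write the components of $D$ as $(x_i,y_i)\cap[0,1]$, taking $x_i=-1$ if the component contains 0. Apply the first claim to
$$w(\lambda)=\prod_i\frac{(\lambda-x_i)(\lambda-y_i)}{(1-x_i)(1-y_i)}.$$
On $[0,1]$, this polynomial is negative exactly on $D$ and positive outside $\overline D$.

**(II)** The moments are bounded, so $\gamma^kC_k-M\to-M$, and only finitely many horizons are unstable. Given a finite set, take $N$ above its maximum. Let $E_k=\delta$ on the set, $E_k=-\delta$ for the other $k\le N$, and $E_k=-1$ for $k>N$. Then (6) holds for small $\delta>0$ and large $N$, and the $k$-step key matrix is $E_k$.

**(III)** Apply the first claim to $w=\begin{pmatrix}1&\vartheta/\varepsilon\\0&1\end{pmatrix}$. This gives two orthonormal features $\varphi_1,\varphi_2$. Choose rewards $R=\varepsilon(I-\gamma P)\varphi_2$, so that $q^\pi=\varepsilon\varphi_2$, and keep only the feature $\varphi_1$. The first row of $-hw$ shows that the new instance has $A=-h$ and $b=h\vartheta$. Thus $\theta^*=\vartheta(\lambda)$, and both error formulas follow from orthonormality. ∎

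## Appendix E: Proof of Theorem 4

**(I)** By (4), $T=rP$ is a contraction. For $\zeta=g\lambda<1$, define
$$B_\zeta=(T-\zeta I)(I-\zeta T)^{-1}.$$
This is also a contraction, because
$$\|(I-\zeta T)y\|^2-\|(T-\zeta I)y\|^2=(1-\zeta^2)(\|y\|^2-\|Ty\|^2)\ge0.$$
The margin is the minimum of $\langle f,(I-gT)(I-\zeta T)^{-1}f\rangle$ over unit vectors $f$ in the span of the features. Comparing the coefficients of $I$ and $T$ verifies
$$(1-\zeta^2)(I-gT)+(g^2-1)\lambda(I-\zeta T)=(1-\lambda)\big[(I-\zeta T)-g(T-\zeta I)\big].$$
Consequently,
$$J(\lambda)=\min_f\big(1-g\langle f,B_\zeta f\rangle\big).\tag{7}$$
Differentiation gives
$$\frac{dB_\zeta}{d\zeta}=(T^2-I)(I-\zeta T)^{-2}=\frac{B_\zeta^2-I}{1-\zeta^2}.$$
Since $\langle f,B_\zeta^2f\rangle\le1$, each function inside the minimum in (7) is nondecreasing. Hence so is $J$.

**(II)** Put $J_0=J(\lambda_0)$. By (7), $J_0\le1+g$. Equality would force $B_\zeta f=-f$ for some $f$, so $-1$ would be an eigenvalue of $T$. This is impossible, since $T$ has spectral radius $r<1$. Thus $J_0<1+g$, which gives $\lambda_+<1/g$. Also $m(\lambda_0)>0$ gives $(1-\lambda_0)J_0>(g^2-1)\lambda_0$, so $J_0>0$ and $\lambda_+>\lambda_0$.

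For $\lambda\in[\lambda_0,\lambda_+)$, part (I) yields
$$(1-g^2\lambda^2)m(\lambda)\ge(1-\lambda)J_0-(g^2-1)\lambda>0.$$

For sharpness, choose $J'\in(J_0,1+g)$ with $(1-\lambda_1)J'<(g^2-1)\lambda_1$. Put $a=(1-J')/g\in(-1,1)$, and define scalar moments by
$$r^kC_k=\Big(1-\frac kN\Big)_+\Big(\frac{1+a}2+(-1)^k\frac{1-a}2\Big).$$
Then $W$ is a convex combination of two translates of the nonnegative Fejér kernel, so Theorem 1 applies.

As $N\to\infty$, $r^kC_k$ tends to $f^\top T_0^kf$, where $T_0=\operatorname{diag}(1,-1)$ and $f=(\sqrt{(1+a)/2},\sqrt{(1-a)/2})^\top$. For $T_0$ we have $B_\zeta=T_0$. By dominated convergence in (2) and the identity behind (7), $J(\lambda)\to1-ga=J'$ for each $\lambda<1/g$. For large $N$, the margin at $\lambda_0$ thus exceeds the given one, and the margin at $\lambda_1$ is negative.

**(III)** Fix $\varepsilon>0$. Add $\varepsilon I$ to $C_0$, and delete the moments beyond an index $N$ with $\sum_{k>N}\gamma^k\|C_k\|\le\varepsilon/4$. Since $r<\gamma$, the new sequence has $W\succeq(\varepsilon/2)I$. The expression (2) changes by at most $2\varepsilon$.

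Since $E(1)=0$, there is a matrix polynomial $Y$ with $\|(1-\lambda)Y-E\|\le\varepsilon$ on $[0,1]$. Choose $x_2\in(1/g,1)$ with $\|E\|\le\varepsilon$ on $[0,x_2]$. Lemma 2 gives $\chi$ such that
$$|\chi Y|_{1/g}\le\varepsilon/4,\qquad\|(1-\lambda)\chi Y-E\|\le2\varepsilon\ \text{ on }[0,1].$$
Write $\chi Y=\sum_jY_j\lambda^j$, and add $\gamma^{-k}Y_{k-1}$ to $C_k$ for each $k\ge1$. This adds $(1-\lambda)\chi Y$ to (2) and changes $W$ by at most $\varepsilon/2$. Theorem 1 now gives an instance whose key matrix is within $4\varepsilon$ of $A+E$. ∎

## Appendix F: Proofs of Theorem 5 and Remark 4

**Upper bound.** Write $A=-M+uX(I-zP)^{-1}Y$, with $X=\Phi^\top\Xi$ and $Y=P\Phi$. Using $p\times p$ identity factors, define
$$\tilde M=M\otimes I+I\otimes M,\qquad\tilde P=\operatorname{diag}(P\otimes I,\ I\otimes P),$$
$$\tilde X=\begin{pmatrix}X\otimes I&I\otimes X\end{pmatrix},\qquad\tilde Y=\begin{pmatrix}Y\otimes I\\I\otimes Y\end{pmatrix}.$$
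The Schur complement formula gives
$$\det\begin{pmatrix}I-z\tilde P&-u\tilde Y\\ \tilde X&-\tilde M\end{pmatrix}=\det(I-z\tilde P)\,\det(A\otimes I+I\otimes A).$$
Only the first $2np$ rows on the left depend on $\lambda$, and they do so affinely. So this is a polynomial of degree at most $2np$. It is nonzero at $\lambda=1$.

At the right endpoint of a window, $A$ has an eigenvalue on the imaginary axis. That eigenvalue and its conjugate sum to zero, so the polynomial vanishes there. Distinct windows have distinct right endpoints, which proves the bound.

**Lower bound.** For each $d\ge1$, we construct $pd$ windows with $O(d+p)$ states. Each of the $p$ leading principal minors of $-A$ will supply $d$ windows. Put $a=(1+1/g)/2$ and $\eta=(1-a)/4$. Since $ag>1$, there is a positive integer $N=O(d+p)$ such that
$$128\,p^3d\,(2/\eta)^{4d}(ag)^{-2N}\le\tfrac12.\tag{8}$$
All implied constants depend only on $g$.

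*Step 1: the minors.* Choose $pd$ distinct nodes in $[a+\eta,a+2\eta]$, and split them into $p$ groups of $d$. Put one separating point between each two consecutive nodes. Let
$$\psi(\lambda)=\frac1{\lambda^N(1-\lambda)}=\frac1{1-\lambda}+\sum_{j=1}^N\lambda^{-j}.$$
Let $y_i$ be the polynomial of degree below $2d$ that matches $\psi$ and $\psi'$ on group $i$. Since $\psi^{(2d)}>0$ on $(0,1)$, the Hermite remainder formula gives $y_i<\psi$ there, except on group $i$. Hence, for small $\delta\in(0,1]$,
$$\Delta_i=1-(1+\delta)y_i/\psi$$
is negative on group $i$, and positive at all other nodes and at all separating points.

Within complex distance $\eta$ of the node interval, $|\psi|\le a^{-N}/\eta$. By Cauchy's estimate, divided differences of order $j$ are at most $a^{-N}\eta^{-j-1}$ in absolute value. Newton's interpolation formula then gives $|y_i|_1\le a^{-N}(2/\eta)^{2d}$.

Set $y_0=0$. Let $v(\lambda)=\sum_{j<2d}v_j\lambda^j\in\mathbb R^p$ have $i$-th coordinate $(1+\delta)(y_i-y_{i-1})$. Then
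$$\sum_j\|v_j\|\le4p\,a^{-N}(2/\eta)^{2d}.\tag{9}$$
By the rank-one determinant formula, the leading principal minors of
$$H=I-(1-\lambda)\lambda^Nv(\lambda)\mathbf 1^\top$$
are $\Delta_1,\dots,\Delta_p$.

*Step 2: a small MDP.* Take a path $\ell_{N+2d-1}\to\dots\to\ell_0\to\circ$. For $N<k\le N+2d$, add a state $s_k$ with successor $\ell_{k-1}$ and weight $x(s_k)=\bar\rho^k/(2d)$. Define the weights on the path by equality in Lemma 1, so that $x(\ell_0)=1$. Set
$$\phi(\ell_0)=\frac{\mathbf 1}{2\sqrt p},\qquad\phi(s_k)=\frac{2\sqrt p\;v_{k-N-1}}{\gamma^kx(s_k)},$$
and let the other features on the path vanish. Then $\gamma^kC_k=v_{k-N-1}\mathbf 1^\top$ for these $k$, and all other moments with $k\ge1$ vanish.

By (8) and (9), these states contribute to $C_0$ a matrix of norm at most
$$\tfrac14+8pd\sum_kg^{-2k}\|v_{k-N-1}\|^2\le\tfrac34.$$
Its difference from $I$ is therefore a sum of $p$ matrices of the form $\phi\phi^\top$. Supply them by $p$ further states with weight 1 and successor $\circ$. Now $C_0=I$, and (2) gives $A=-H$. The MDP has $N+4d+p+1$ states.

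*Step 3: from minors to eigenvalues.* Multiply feature $i$ by $\tau^{i-1}$, fix a node or a separating point, and let $\tau\to0$. The sum of the $k\times k$ principal minors of the rescaled $H$ is $\tau^{k(k-1)}(\Delta_k+o(1))$. Put $\Delta_0=1$.

Evaluate its characteristic polynomial at $\tau^{2(i-1)}y$, and divide by the lowest power of $\tau$. The limit is $\pm y^{p-i}(\Delta_{i-1}y-\Delta_i)$. So its $p$ eigenvalues are
$$\tau^{2(i-1)}\big(\Delta_i/\Delta_{i-1}+o(1)\big),\qquad i=1,\dots,p.$$
There are finitely many test points. For one small $\tau$, the instance is thus unstable at every node and stable at every separating point. It has at least $pd$ windows.

The number of pairs is at most $c_1(d+p)$, where $c_1$ depends only on $g$. If $n\ge4c_1p$, take $d=\lfloor n/(2c_1)\rfloor$. This uses at most $n$ pairs and gives at least $np/(4c_1)$ windows. ∎

**Proof of Remark 4.** Let $p=1$ and $\Lambda=1/\min\xi$. Then $\max|\phi|\le\sqrt{\Lambda M}$, so $|C_j|\le M\sqrt\Lambda$ for all $j$. By (2), $A/M$ is analytic on the disc $|\lambda|\le\beta:=\gamma^{-1/2}$, and it is bounded there by $3\sqrt\Lambda/(1-\sqrt\gamma)$.

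If there are $k$ windows, $A$ has $k$ distinct zeros $t_j\in[0,1)$. Divide $A/M$ by the factors $\beta(\lambda-t_j)/(\beta^2-t_j\lambda)$. Each has modulus 1 on the boundary of the disc, and modulus at most $1/\beta$ at $\lambda=1$. Since $A(\gamma,1)=-M$, the maximum principle gives $\beta^k\le3\sqrt\Lambda/(1-\sqrt\gamma)$. Squaring proves the claim. ∎
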